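# A short convergence proof for alternating projections with a shifted cone

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the theorem of Ait Rami, Helmke and Moore on conic feasibility problems. The setting is that of two closed convex cones in a real Hilbert space, where the interior of the first meets the second. The first cone is shifted by one of its interior points, and one projects alternately onto the shifted cone and the second cone. It is shown that the iterates converge strongly and become strictly feasible after finitely many steps. The original proof imports strong convergence from a theorem of Gubin, Polyak and Raik; here a one-line identity takes its place. The published bound on the number of projections is obtained with no additive constant whenever its value is at least two. Otherwise two projections suffice, and an example shows that this exception is necessary.

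**Keywords** Convex feasibility · Convex cone · Alternating projections · Finite termination · Linear matrix inequality

## 1 Introduction

A projection method usually reaches a feasible point only in the limit. Ait Rami et al. (2007) observed that for conic constraints this can be remedied by translating one of the cones. Our purpose is to derive their main result, Theorem 2.3 of that paper, from nothing more than the obtuse angle property of the metric projection.

The problem under consideration is

$$\text{Find } x\in \operatorname{int}\mathcal C_1\cap\mathcal C_2, \tag{1}$$

where $\mathcal C_1,\mathcal C_2$ are closed convex cones in a real Hilbert space and a solution is assumed to exist. One fixes $e\in\operatorname{int}\mathcal C_1$ and projects alternately onto $\mathcal C_1+e$ and $\mathcal C_2$. The theorem asserts that the iterates converge strongly, and it bounds the number of steps needed to solve (1).

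Alternating projections go back to Von Neumann (1950) for subspaces and to Bregman (1965) for convex sets; see Bauschke and Borwein (1996) for a survey. Strong convergence can fail in infinite dimensions (Hundal 2004), but Gubin et al. (1967) established it when one set meets the interior of the other. Their argument moves a nearly feasible point towards an interior point by a convex combination. This gives an error bound on bounded sets, which is then applied to the bounded sequence of iterates. Bauschke and Borwein (1993) developed this approach into the theory of bounded linear regularity. Ait Rami et al. (2007) quote the theorem of Gubin et al. for convergence. For termination they prove, by way of dual cones, that a positive gap separates $\mathcal C_1+e$ from the complement of $\operatorname{int}\mathcal C_1$, and they compare this gap with the step lengths. The same comparison was later used for reflection methods by Matsushita and Xu (2016) and Matsushita (2016).

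The simplification proposed here comes from using the conic structure for convergence as well. There is a single vector $u$ such that

$$b+\|b-a\|\,u\in(\mathcal C_1+e)\cap\mathcal C_2\qquad\text{for all } a\in\mathcal C_1+e,\ b\in\mathcal C_2 .$$

Hence each pair of consecutive iterates supplies an explicit point of the intersection, and all later iterates stay close to it. No boundedness argument, regularity theory, weak convergence or duality is needed. A second observation, concerning a midpoint, removes the additive constant left over by the original counting argument.

Several ingredients are borrowed. The telescoping inequality (7) below is classical, and its use for counting steps against the gap is due to Ait Rami et al. (2007). Trapping the tail of the sequence near a point of the intersection is the device of Gubin et al. (1967). Restoring feasibility along a recession direction is familiar from work on error bounds (Hu and Wang 1989, Deng 1997). What we add is the resulting direct proof and the midpoint step.

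Section 2 contains the complete proof, followed by an example on the sharpness of the bound. Section 3 specializes the result to linear matrix inequalities (LMIs), and Sect. 4 concludes.

**Notation.** $\mathcal H$ is a real Hilbert space of any dimension, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The interior of a set $\mathcal C$ is written $\operatorname{int}\mathcal C$. Cones contain the origin, so a convex cone is stable under sums and nonnegative multiples. The distance to the empty set is $+\infty$, and $(+\infty)^{-2}=0$. Each projection counts as one iteration.

## 2 General approach

### 2.1 Preliminaries

We quote only one result (see, e.g., Luenberger 1969).

**Theorem 2.1** *Let $\mathcal C\subset\mathcal H$ be nonempty, closed and convex. Each $x\in\mathcal H$ has a unique nearest point $y=\mathcal P_{\mathcal C}(x)$ in $\mathcal C$, and $\langle x-y,z-y\rangle\le0$ for all $z\in\mathcal C$.*

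It will be used in the following standard form.

**Lemma 2.1** *If $y=\mathcal P_{\mathcal C}(x)$ and $z\in\mathcal C$, then*

$$4\Big\|y-\frac{x+z}{2}\Big\|^2\ \le\ \|x-y\|^2+\|y-z\|^2\ \le\ \|x-z\|^2. \tag{2}$$

*Proof* For $p=x-y$ and $q=z-y$ we have $\langle p,q\rangle\le0$, so $\|p+q\|^2\le\|p\|^2+\|q\|^2\le\|p-q\|^2$. □

### 2.2 Convex cones

Given closed convex cones $\mathcal C_1,\mathcal C_2$ and $e\in\operatorname{int}\mathcal C_1$, write

$$\mathcal A:=\mathcal C_1+e,\qquad \mathcal S:=\mathcal A\cap\mathcal C_2,\qquad \gamma:=\operatorname{dist}\big(\mathcal A,\ \mathcal C_2\setminus\operatorname{int}\mathcal C_1\big).$$

**Lemma 2.2** *Assume that $\operatorname{int}\mathcal C_1\cap\mathcal C_2\neq\emptyset$. Then $\gamma>0$, and there is a vector $u$ such that*

$$b+\|b-a\|\,u\in\mathcal S\qquad\text{for all } a\in\mathcal A,\ b\in\mathcal C_2. \tag{3}$$

*In particular, $\mathcal S\ne\emptyset$.*

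*Proof* The cone $\mathcal C_1$ contains an open ball of some radius $r>0$ about $e$. Being stable under sums, it contains the open ball of radius $r$ about every point of $\mathcal A$. These balls lie in $\operatorname{int}\mathcal C_1$, so $\gamma\ge r$.

Next, scale a point of $\operatorname{int}\mathcal C_1\cap\mathcal C_2$ to obtain $u\in\mathcal C_2$ such that $\mathcal C_1$ contains the closed unit ball about $u$. By homogeneity, $\|w\|u+w\in\mathcal C_1$ for every $w\in\mathcal H$. For $w=b-a$ we have

$$b+\|w\|u=a+\big(\|w\|u+w\big). \tag{4}$$

The left side belongs to $\mathcal C_2$ and the right side to $\mathcal A$, which proves (3). Taking $a=e$ and $b=0$ gives a point of $\mathcal S$. □

### 2.3 Conic feasibility problem

We can now prove the main theorem.

**Theorem 2.2** *Let $\mathcal C_1,\mathcal C_2$ be closed convex cones in $\mathcal H$ with $\operatorname{int}\mathcal C_1\cap\mathcal C_2\ne\emptyset$. Let $e\in\operatorname{int}\mathcal C_1$ and $x_0\in\mathcal H$, and define*

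$$x_{2k+1}=\mathcal P_{\mathcal C_1+e}(x_{2k}),\qquad x_{2k+2}=\mathcal P_{\mathcal C_2}(x_{2k+1}),\qquad k=0,1,\dots \tag{5}$$

*Then the following hold.*

- *The sequence $(x_n)$ converges strongly to a point of $\mathcal S=(\mathcal C_1+e)\cap\mathcal C_2$.*
- *There is an index $N$ with $x_N\in\operatorname{int}\mathcal C_1\cap\mathcal C_2$ and*

$$N\le\max\big\{2,\ \gamma^{-2}\operatorname{dist}(x_0,\mathcal S)^2\big\}. \tag{6}$$

*Proof* Put $\delta_k=\|x_{k+1}-x_k\|$. A point $z\in\mathcal S$ lies in both sets onto which we project, so summing the right inequality in (2) gives

$$\|x_m-z\|^2+\sum_{k=n}^{m-1}\delta_k^2\le\|x_n-z\|^2,\qquad z\in\mathcal S,\quad m\ge n\ge0. \tag{7}$$

Since $\mathcal S\neq\emptyset$, it follows that $\delta_k\to0$.

*Convergence.* Let $n\ge2$ be even. Then $x_n\in\mathcal C_2$ and $x_{n+1}\in\mathcal A$, so $z=x_n+\delta_nu$ lies in $\mathcal S$ by (3). By (7), every $x_m$ with $m\ge n$ is within $\delta_n\|u\|$ of $z$. As $\delta_n\to0$, the sequence is Cauchy. Its limit lies in $\mathcal S$, because the odd terms lie in the closed set $\mathcal A$ and the even terms after $x_0$ lie in the closed set $\mathcal C_2$.

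*Termination.* If $n\ge 2$ is even and $x_n\notin\operatorname{int}\mathcal C_1$, then $\operatorname{dist}(x_n,\mathcal A)\ge\gamma$, and so $\delta_n\ge\gamma$. Since $\delta_n\to0$ and $\gamma>0$, there is a least even $N\ge2$ with $x_N\in\operatorname{int}\mathcal C_1$. This point solves (1), and (6) holds if $N=2$.

Suppose that $N\ge4$. The points $x_2,x_4,\dots,x_{N-2}$ are at distance at least $\gamma$ from $\mathcal A$. For $1\le k\le N-4$, the step from $x_k$ to $x_{k+1}$ has one end among these points and the other in $\mathcal A$, so $\delta_k\ge\gamma$. Moreover, for any $z\in\mathcal S$ the midpoint of $x_{N-3}$ and $z$ lies in $\mathcal A$. Thus (2) yields

$$\|x_{N-3}-z\|\ \ge\ 2\Big\|x_{N-2}-\frac{x_{N-3}+z}{2}\Big\|\ \ge\ 2\gamma .$$

Now (7), with $n=0$ and $m=N-3$, gives

$$\|x_0-z\|^2\ \ge\ 4\gamma^2+(N-4)\gamma^2=N\gamma^2 .$$

Taking the infimum over $z\in\mathcal S$ proves (6). □

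**Remark 2.1** Ait Rami et al. (2007) print the bound as $\gamma^{-2}\operatorname{dist}(x_0,\mathcal S)^2$, without the maximum. This agrees with (6) whenever its value is at least $2$. For smaller values the printed bound can fail, so the maximum is a necessary correction. To see this, take

$$\mathcal H=\mathbb R^2,\qquad \mathcal C_1=\{(s,t)\mid s+t\ge0\},\qquad \mathcal C_2=\mathbb R\times\{0\},\qquad e=(1,0),$$

so that $\mathcal S=[1,\infty)\times\{0\}$ and $\gamma^2=1/2$.

- For $x_0=(1,\varepsilon)$ with $0<\varepsilon<1$, we have $x_1=x_0$, and the first solution of (1) is $x_2=(1,0)$. The printed bound equals $2\varepsilon^2$, which ranges over all of $(0,2)$.
- For $x_0=(0,1)$, we have $x_1=x_0$, $x_2=(0,0)$ and $x_3=(\tfrac12,\tfrac12)$. The first solution is $x_4=(\tfrac12,0)$, and $\gamma^{-2}\operatorname{dist}(x_0,\mathcal S)^2=4$. Thus (6) can hold with equality in its second term.

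## 3 LMI feasibility problem

Let $\mathcal H$ be the space of real symmetric $d\times d$ matrices with $\langle X,Y\rangle=\mathbf{Tr}(XY)$, and let $\mathcal K$ be the cone of positive semidefinite matrices. In this case the gap can be bounded by an eigenvalue, as in Ait Rami et al. (2007, Theorem 3.2).

**Corollary 3.1** *Let $\mathcal L\subset\mathcal H$ be a linear subspace containing a positive definite matrix, and let $E$ be positive definite. From any $X_0\in\mathcal H$, the iteration (5) with $\mathcal C_1=\mathcal K$, $\mathcal C_2=\mathcal L$ and $e=E$ reaches a positive definite element of $\mathcal L$ after at most*

$$\max\big\{2,\ \lambda_{\min}(E)^{-2}\operatorname{dist}\big(X_0,(\mathcal K+E)\cap\mathcal L\big)^2\big\}$$

*projections.*

*Proof* The spectral norm is at most $\|\cdot\|$, so $E+W$ is positive definite whenever $\|W\|<\lambda_{\min}(E)$. The proof of Lemma 2.2 then gives $\gamma\ge\lambda_{\min}(E)$, and (6) applies. □

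## 4 Conclusion

For two closed convex cones with $\operatorname{int}\mathcal C_1\cap\mathcal C_2\neq\emptyset$, both assertions about the shifted alternating projection method follow from the projection inequality (2) and elementary properties of cones. The identity (4) replaces the appeal to a general strong convergence theorem. The midpoint of an iterate and a point of $\mathcal S$ gives the published iteration bound exactly, apart from the unavoidable allowance of two projections.
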